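# How much can it pay to look backward? A sharp bound for political competition in the presence of a threat

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fishman and Klunover (2020) show that backward looking voters obtain better disaster policy than voters who infer competence from the policy choice alone. We ask how much of this advantage survives in the best equilibrium for a rational voter, who uses everything he observes. As in their model, an incompetent incumbent is uninformed and prevention costs the expected damage. We allow finitely many damage levels in $[0,1]$ and signals with monotone likelihood ratios. With two levels, no advantage survives. With more, it is at most $q/8$, where $q$ is the probability of competence, and three-level examples show that this constant is best possible. More precisely, if the first-best gain from information is $qz(1-z)$ with $z\le 1/2$, some cutoff equilibrium gives the rational voter a gain of at least $qz^2$. Among cutoff equilibria this is sharp for every $z$ and every probability that prevention hides the state. When prevention always hides the state, we also find the sharp bound for cutoff equilibria with each number of levels.

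## 1. Introduction

We study an incumbent who can prevent a disaster at a cost, and who may or may not know more about the threat than the public. A backward looking voter reelects her if her decision appears to have been right. A forward looking voter also asks whether she appears competent. Fishman and Klunover (2020), henceforth FK, show that the second question can be costly: their forward looking voter leads the incumbent to ignore her information altogether.

That voter, however, infers competence only from the chosen policy. He does not use the outcome, although an informed incumbent is more often proved right. We consider a *rational* voter, who uses both, and ask how far the conclusion of FK can be extended to him.

As an example, take a river that may stay in its banks, spill over harmlessly, or flood a town. Residents want the barriers raised only when the town is at risk. But a mayor who raises them just before a harmless spill has shown that she can read a forecast, and a rational voter will reward her. She may then raise them far too often. A backward looking voter treats the same decision as waste, and so deters it.

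We determine the worst case of this problem. We keep the assumptions of FK that the incompetent incumbent is uninformed and that prevention costs the expected damage. We allow $n$ damage levels in $[0,1]$, and assume that signals have monotone likelihood ratios. Let $q$ be the probability that the incumbent is competent. Write the first-best gain from her information as $qV$, where $V=z(1-z)$ and $z\le 1/2$. In a *cutoff equilibrium*, a competent incumbent acts exactly when her signal is sufficiently alarming. Our results are as follows.

1. With two levels, as in FK, the rational voter has a first-best equilibrium.
2. With any number of levels, he has a cutoff equilibrium with a gain of at least $qz^2$. Hence no voting rule beats his best equilibrium by more than $q/8$.
3. Among cutoff equilibria, the bound $qz^2$ is sharp for every $z$ and every probability that prevention hides the state. The constant $q/8$ is sharp even among all equilibria, as shown by examples with three levels in which the state is always revealed. In all these examples the backward looking voter attains the first best.
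4. If prevention hides the state often enough, and in particular if it always does, the sharp bound for cutoff equilibria with $n$ levels is $qw_n^2$, where $w_2=\sqrt V$ and $w_{n+1}=V/(1-w_n)$.

After discussing the literature, we set out the model in section 2. Sections 3 and 4 treat the two kinds of voter. Section 5 compares their welfare, section 6 considers the number of damage levels, and section 7 concludes.

**Related Literature**

The closest paper is FK, from which we take the model and the backward looking voter. The conflict between selecting good politicians and rewarding good policy is discussed by Fearon (1999) and Ashworth et al. (2017). Ashworth and Bueno de Mesquita (2014) show that less rational voters can be better off. Gailmard and Patty (2019) explain insufficient prevention with rational voters who are unsure of a politician's motives. In Lashkery and Lukyanov (2026), a precaution conceals evidence about an adviser's ability. These papers identify sources of distortion. Our contribution is an exact worst case over information structures, and we know of no earlier bound of this kind for this model.

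We also draw on models in which a decision maker wants to appear informed, such as Canes-Wrone et al. (2001), Levy (2004) and Prat (2005). These have two states. Our result for two levels uses familiar indifference reasoning and serves only as a benchmark. With more levels, the event on which the incumbent is judged can differ from the one that matters. This resembles the distorted performance measures of Baker (1992), except that here the measure is determined in equilibrium.

Finally, Deb et al. (2018) and Hörner and Onuchic (2026) study how to identify an informed expert, with and without commitment. Hartline et al. (2020) maximize the score difference between an informed and an uninformed forecaster. Our lower bound also uses a rule that maximizes such a difference, but we evaluate the policy that the rule induces. Our examples use interlocking partitions, a device borrowed from Rubinstein (1989).

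## 2. The model

The state is $S\in\{1,\dots,n\}$, with $n\ge2$. State $i$ has probability $\mu_i>0$ and causes damage $d_i$ unless the incumbent acts, where $1\ge d_1\ge\dots\ge d_n\ge0$. Let $p=E[d_S]$. The incumbent either acts ($a$), which prevents the damage at cost $p$, or does not ($na$). The voter's utility is $1-p$ after $a$ and $1-d_S$ after $na$.

The incumbent is competent with probability $q\in(0,1)$, independently of the state. She knows her type and maximizes her probability of reelection. An incompetent incumbent has no further information. A competent one observes a signal $t$, uniform on $[0,1]$, and assigns probability $\rho_i(t)$ to state $i$. Low signals are alarming, in the sense of monotone likelihood ratios:

$$\rho_i(t)\rho_j(t')\ge\rho_j(t)\rho_i(t')\qquad\text{for } i<j,\ t<t'. \tag{1}$$

Uniformity is a normalization, since a real signal can be replaced by its quantile, with atoms split at random. We call $(\mu,d,\rho)$ an *environment*. The model of FK is the case $n=2$, $d=(1,0)$.

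The voter observes the policy. After $na$ he also observes $S$. After $a$, the state stays hidden with probability $y\in[0,1]$ and is revealed otherwise. He then chooses between the incumbent and a challenger who is competent with probability $q$.

Let $g(t)$ and $\sigma$ be the probabilities that the competent and the incompetent incumbent act. A *cutoff strategy* has the form $g_v(t)=\mathbf 1[t\le v]$. An uninformed choice gives expected utility $1-p$, whichever policy is chosen. The voter's expected utility is therefore

$$U=1-p+qW(g),\qquad W(g)=E[(d_S-p)g(t)]=\operatorname{Cov}(d_S,g(t)). \tag{2}$$

As in FK, this measures welfare from the current policy only. Let $V=\max_g W(g)$ be the first-best value. As a covariance of variables in $[0,1]$, it is at most $1/4$. We assume $V>0$ and define

$$z=\frac{1-\sqrt{1-4V}}{2},\qquad \beta=\frac{1-y}{2-y}.$$

Thus $z(1-z)=V$, and both $z$ and $\beta$ are at most $1/2$.

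## 3. Backward looking voters

A backward looking voter reelects the incumbent if, given what he knows on election day, her policy was the better one. He tosses a coin in case of a tie. Let

$$p'(t)=\Pr(d_S>p\mid t)+\tfrac12\Pr(d_S=p\mid t).$$

Suppose he reelects her when she acts and the state stays hidden. Acting then wins with probability $y+(1-y)p'$, and not acting wins with probability $1-p'$. It is therefore optimal to act exactly when $p'(t)>\beta$. This is the threshold rule of FK.

If this rule has $W>0$, expected damage conditional on $a$ exceeds $p$. The supposed vote is then justified and the rule is an equilibrium.

Call an environment *favorable* if its damage levels are distinct and the threshold rule is first best. The backward looking voter then obtains $U_b=1-p+qV$, which no voting rule can exceed.

## 4. Rational voters

A rational voter updates on the policy and, if he sees it, on the state. He reelects the incumbent if the probability that she is competent exceeds $q$, and replaces her if it is below $q$. He may randomize if it equals $q$.

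*Equilibrium.* Both types of incumbent choose optimally, the voter votes as just described, and his beliefs follow Bayes' rule whenever it applies.

Equilibria can be described through a simpler problem. A *test* is a vector $f\in[0,1]^n$ with $\beta\le E[f_S]\le1-\beta$. Think of $f_i$ as the degree to which state $i$ vindicates action. Write $\operatorname{Cov}(f,g)$ for $\operatorname{Cov}(f_S,g(t))$. A pair $(f,g)$ is *stable* if $f$ maximizes $\operatorname{Cov}(\cdot,g)$ over tests and $g$ maximizes $\operatorname{Cov}(f,\cdot)$ over strategies.

**Proposition 1**

a. *If $(f,g)$ is stable, then the competent incumbent plays $g$ in some equilibrium with a rational voter.*

b. *Suppose that, after every signal, the states that remain possible have total prior probability at least $\beta$. If $g$ is played in an equilibrium with a rational voter and $W(g)\ne0$, then $(f,g)$ is stable for some test $f$.*

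Proofs are in the appendices. The condition in part b holds if $y=1$, or if no signal rules out a state.

The intuition is that the incompetent incumbent mixes, and so is indifferent between the policies. The competent one therefore acts when her signal makes vindication more likely than it was ex ante. Her advantage in reelection probability is $(2-y)\operatorname{Cov}(f,g)$. She wants this to be large, and so does a voter who wants to tell the types apart. The damages play no part in either calculation.

Let $W_{cut}$ be the supremum of $W$ over cutoff equilibria with a rational voter, and $W_{all}$ the supremum over all such equilibria, cutoff or not. Put $U_r=1-p+qW_{all}$. We focus on the best equilibrium because pessimistic beliefs about an unused policy always sustain pooling, as in FK.

## 5. Voter Welfare

We begin with the original model.

**Proposition 2** *If $n=2$, then $W_{cut}=V$ for every $y$. Hence $U_r\ge U_b$.*

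With two states there is only one event to predict, so an incumbent who displays her knowledge also uses it well. In the model of FK, the inequality is strict whenever $p'$ lies strictly between $p$ and $\beta$ with positive probability.

With more states, displaying knowledge and using it well can conflict. Our main result limits the conflict.

**Proposition 3** *In every environment and for every $y$,*

$$W_{cut}\ge z^2.$$

*Consequently, no voting rule gives the voter more than $U_r+q/8$. In particular, $U_b-U_r\le q/8$.*

An incumbent who almost always acts, or almost never does, reveals little about her competence. We show that the cutoff which best separates the types has her act with probability between $z$ and $1-z$. The first-best cutoff lies in the same range. Since welfare is concave in the cutoff, at least a share $z/(1-z)$ of the first-best gain is kept.

The next proposition shows that the backward looking voter can exhaust this bound.

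**Proposition 4** *Let $0<V<1/4$ and $\varepsilon>0$.*

a. *For every $y$ there is a favorable environment with first-best value $V$ and $W_{cut}\le z^2+\varepsilon$.*

b. *If $y=0$, three damage levels suffice. If also $V\ge3/16$, this environment can be chosen with $W_{all}\le z^2+\varepsilon$.*

Take $y=0$ and $V=3/16$, so that $z=1/4$. Then $U_b-U_r\ge q(1/8-\varepsilon)$, and the constant in Proposition 3 cannot be lowered. Also, $z^2/V\to0$ as $V\to0$. Thus the rational voter may lose nearly all of the gain from information in every cutoff equilibrium, while the backward looking voter loses none.

The river of the introduction illustrates part b. Let $y=0$, and let states and signals have the following joint distribution.

| State | Damage | Red | Amber | Green |
|---|---|---|---|---|
| Flood | 1 | 0.26 | 0 | 0 |
| Spill | 0.01 | 0.01 | 0.23 | 0 |
| Nothing | 0 | 0 | 0.22 | 0.28 |

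The first best is to act on red only, which gives $V\approx0.189$. The backward looking voter induces exactly this.

Under that policy, however, a competent incumbent sometimes acts before a spill and never acts before nothing. A rational voter therefore counts a spill as vindication. On amber a spill is more likely than not, so she acts on amber too. The classification in Appendix 2 shows that no equilibrium has $W$ above $0.074$.

The upper bound on $U_b-U_r$ changes gradually if the cost of action is some $k\ne p$. The rational voter's equilibria are unaffected, and utility changes by $(p-k)\Pr(a)$. Hence no voting rule beats his best equilibrium by more than $q/8+|k-p|$.

## 6. Threats with few damage levels

When the state is always revealed, three levels already produce the worst case. When prevention hides the state often enough, each additional level makes the worst case worse. Define

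$$w_2=\sqrt V,\qquad w_{n+1}=\frac{V}{1-w_n}.$$

For $V<1/4$, this continued fraction decreases strictly to $z$.

**Proposition 5** *Suppose that $V\ge\beta(1-\beta)$, which always holds when $y=1$.*

a. *Every environment with $n$ states and first-best value $V$ has $W_{cut}\ge w_n^2$.*

b. *If $n\ge3$ and $V<1/4$, then for every $\varepsilon>0$ some favorable environment with $n$ states and first-best value $V$ has $W_{cut}\le w_n^2+\varepsilon$.*

The incumbent and the voter push each other away from the first best in steps. A looser cutoff makes a milder state count as vindication, and this invites a still looser cutoff. Each step uses up one damage level, and the continued fraction records how far $n-2$ steps can go.

For example, let $y=1$, $n=3$ and $s=\sqrt V$. Then $V-w_3^2=s^2(1-2s)/(1-s)^2$, which is largest at $s=(3-\sqrt5)/2$. So for $y=1$, the worst-case loss in the best cutoff equilibrium is zero with two levels and $q(5\sqrt5-11)/2\approx0.090q$ with three. It tends to $0.125q$ as the number of levels grows.

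## 7. Conclusion

Against the best equilibrium for a rational voter, backward looking voting has no advantage in the model of FK. An advantage appears once threats come in three sizes. With damages in $[0,1]$, monotone likelihood ratios and a cost of action equal to expected damage, its supremum is exactly $q/8$.

Two questions remain open. One is the sharp bound for a fixed number of levels when $y>0$ and $V<\beta(1-\beta)$. The other is the sharp bound on $W_{all}$ outside the range of Proposition 4b, where the restriction to cutoff equilibria can matter. For small $V$, our three-level example has a better equilibrium in which the incumbent acts on red and green but not on amber.

## Appendix 1: Proofs of the bounds

Throughout, $\alpha=E[g(t)]$, $h_i=E[g(t)\mid S=i]$ and $Ef=E[f_S]$. Strategies that agree almost everywhere are identified.

**Proof of Proposition 1:** Let $r_i^a$ and $r_i^{na}$ be the reelection probabilities after each policy when state $i$ is revealed. Let $r^0$ be the reelection probability when the state is hidden. Put

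$$f_i=\frac{(1-y)r_i^a+1-r_i^{na}}{2-y}\in[0,1],\qquad \tau=\frac{1-yr^0}{2-y}\in[\beta,1-\beta]. \tag{3}$$

Acting in state $i$ raises the probability of reelection by $(2-y)(f_i-\tau)$. So the two types choose optimally if and only if

(A) $g$ maximizes $E[g(t)(f_S-\tau)]$, and $\sigma$ maximizes $\sigma(Ef-\tau)$.

If $h_i>\sigma$, action in state $i$ is good news about competence and inaction is bad news. The reverse holds if $h_i<\sigma$. When the state is hidden, the comparison is between $\alpha$ and $\sigma$. Rational voting therefore implies

(B) $f_i=1$ if $h_i>\sigma$, and $f_i=0$ if $h_i<\sigma$; $\ \tau=\beta$ if $\alpha>\sigma$, and $\tau=1-\beta$ if $\alpha<\sigma$.

Conversely, any $f\in[0,1]^n$ and $\tau\in[\beta,1-\beta]$ satisfying (B) arise from rational voting. Take $r^a=f$ and $r^{na}=1-f$, and, if $y>0$, solve (3) for $r^0$. Assign belief $q$ to outcomes of probability zero.

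For any $f'$ and any real $\sigma$,

$$\operatorname{Cov}(f',g)=\sum_i\mu_if'_i(h_i-\sigma)+(\sigma-\alpha)Ef'. \tag{4}$$

(a) Let $(f,g)$ be stable and put $\tau=Ef$. Then (A) holds for every $\sigma\in[0,1]$. The test $f$ solves a linear program. Write the multiplier of its constraint $\beta\le Ef\le1-\beta$ as $\sigma-\alpha$. By (4), the Kuhn–Tucker conditions are exactly (B).

If $\sigma>1$, (B) would give $f=0$ and $Ef=1-\beta$. If $\sigma<0$, it would give $f=1$ and $Ef=\beta$. Both are impossible, so $\sigma\in[0,1]$ and we have an equilibrium.

(b) Since $W(g)\neq0$, we have $0<\alpha<1$. Suppose $Ef<\tau$. Then $\sigma=0$ by (A). By (B), $\tau=\beta$ and $f_i=1$ whenever $h_i>0$. For almost every signal with $g(t)>0$, all states that remain possible have $h_i>0$. Thus $Ef\ge\beta=\tau$, a contradiction. The case $Ef>\tau$ is symmetric.

So $Ef=\tau$, and $f$ is a test. By (A), $g$ maximizes $\operatorname{Cov}(f,\cdot)$. By (B), $f$ maximizes both terms of (4) over tests. QED

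We next record some facts about cutoffs. Let $u_k=\mu_1+\dots+\mu_k$. For $u\in[0,1]$, let $f^u$ be the vector of the form $(1,\dots,1,\theta,0,\dots,0)$, $\theta\in[0,1]$, whose mean is $u$. Define

$$C(u,v)=\operatorname{Cov}(f^u,g_v),\qquad C_k(v)=C(u_k,v),\qquad G(v)=W(g_v).$$

Writing $d$ as a constant plus a sum of step functions gives

$$G=\sum_{k=1}^{n-1}(d_k-d_{k+1})\,C_k. \tag{5}$$

The weights are nonnegative and sum to at most 1.

**Lemma 1**

(i) *$C$ is continuous, concave in each variable, and zero on the boundary of the unit square. It is linear in $u$ between consecutive points $u_k$.*

(ii) *If $f$ is nonincreasing, a cutoff strategy maximizes $\operatorname{Cov}(f,\cdot)$. Among vectors in $[0,1]^n$ with mean $u$, $f^u$ maximizes $\operatorname{Cov}(\cdot,g_v)$.*

(iii) *$C(u,v)\le\min\{u(1-v),\,v(1-u)\}$. In particular, $C(u,v)\ge V$ implies $u,v\in[z,1-z]$.*

Proof: By (1), $E[f_S\mid t]$ is nonincreasing in $t$ when $f$ is nonincreasing, and $h_i$ is nonincreasing in $i$ when $g$ is nonincreasing. These are the standard implications of monotone likelihood ratios (Milgrom, 1981). Parts (i) and (ii) now follow from

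$$\operatorname{Cov}(f,g)=\int_0^1g(t)\big(E[f_S\mid t]-Ef\big)\,dt=\sum_i\mu_if_i(h_i-\alpha).$$

For (iii), $C(u,v)\le\min\{u,v\}-uv$. This equals the stated minimum, and is at most both $u(1-u)$ and $v(1-v)$. QED

It follows that $G$ is concave, vanishes at 0 and 1, and attains $V$ at some $v_0$. By (5), there is a $u_0$ among the points $u_k$ with $C(u_0,v_0)\ge V$. Hence $u_0,v_0\in[z,1-z]$.

**Proof of Proposition 2:** Let $u$ maximize $C(\cdot,v_0)$ on $[\beta,1-\beta]$. This function is positive on $(0,1)$ and zero at the endpoints, so $0<u<1$. With two states, $f^u$ is then an increasing affine transformation of $d$. Thus $g_{v_0}$ maximizes $\operatorname{Cov}(f^u,\cdot)$. By Lemma 1(ii), $f^u$ is an optimal test against $g_{v_0}$. The pair is stable and Proposition 1a applies. QED

**Proof of Proposition 3:** Let $(\bar u,\bar v)$ maximize $C$ on $[\beta,1-\beta]\times[0,1]$, with value $M$. By Lemma 1(ii), $(f^{\bar u},g_{\bar v})$ is stable, so $W_{cut}\ge G(\bar v)$. Put $\gamma=\max\{\beta,z\}$.

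We first show that $M\ge z(1-\gamma)$. If $u_0\in[\beta,1-\beta]$, then $M\ge V\ge z(1-\gamma)$. If $u_0<\beta$, then $\gamma=\beta$, and concavity gives

$$M\ge C(\beta,v_0)\ge\frac{1-\beta}{1-u_0}\,V\ge\frac{1-\beta}{1-z}\,V=z(1-\gamma).$$

If $u_0>1-\beta$, likewise $M\ge C(1-\beta,v_0)\ge(1-\beta)V/u_0\ge z(1-\gamma)$.

Next, $\bar u\in[\gamma,1-\gamma]$. This is immediate if $\gamma=\beta$. If $z>\beta$, then $u_0$ is feasible, so $M\ge V$ and Lemma 1(iii) applies. Using Lemma 1(iii) again,

$$z(1-\gamma)\le M\le(1-\gamma)\min\{\bar v,1-\bar v\}.$$

Hence $\bar v\in[z,1-z]$. By concavity of $G$,

$$G(\bar v)\ge V\min\left\{\frac{\bar v}{v_0},\frac{1-\bar v}{1-v_0}\right\}\ge V\,\frac{z}{1-z}=z^2.$$

Finally, every strategy has $W\le V$, and $V-z^2=z-2z^2\le1/8$. QED

**Proof of Proposition 5a:** If $V=1/4$, then $w_n=z=1/2$ and Proposition 3 applies. So assume $\beta\le z<1/2$.

*Step 1: an equilibrium reached from the first best.* Let $\Phi=\max_{1\le k<n}C_k$. Call $k$ *active* at $v$ if $C_k(v)=\Phi(v)$. By Lemma 1, $f^{u_k}$ then maximizes $\operatorname{Cov}(\cdot,g_v)$ over $[0,1]^n$. We know that $\Phi(v_0)\ge V$.

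We may assume that some curve active at $v_0$ has a nonnegative left derivative there. Otherwise the active curves have negative right derivatives. In that case, reverse the order of the states and of the signals, and replace $d,f,g$ by $1-d,1-f,1-g$. This preserves (1), cutoffs, stability and $W$, and it reflects each curve about $v=1/2$.

Let $\bar v$ be the infimum of the points of $[v_0,1)$ at which some active curve has a nonpositive right derivative. Such points exist, since otherwise $\Phi$ would increase all the way to $\Phi(1)=0$. The function $\Phi$ is increasing on $[v_0,\bar v]$, so it is at least $V$ there.

There are finitely many curves, and the right derivative of a concave function is right-continuous. Hence some $k$ active at $\bar v$ has $C_k'(\bar v+)\le0$. Also, some $l$ active at $\bar v$ has $C_l'(\bar v-)\ge0$. If $\bar v=v_0$, this was assumed. Otherwise, take an $l$ that is active along a sequence increasing to $\bar v$.

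Choose $\theta\in[0,1]$ with $\theta C_k'(\bar v+)+(1-\theta)C_l'(\bar v-)=0$. Then $\bar v$ maximizes the concave function $\theta C_k+(1-\theta)C_l$. Let $f=\theta f^{u_k}+(1-\theta)f^{u_l}$. This vector is nonincreasing, so $g_{\bar v}$ maximizes $\operatorname{Cov}(f,\cdot)$. It also maximizes $\operatorname{Cov}(\cdot,g_{\bar v})$. It is a test because $u_k,u_l\in[z,1-z]\subseteq[\beta,1-\beta]$, by Lemma 1(iii). So the pair is stable and $W_{cut}\ge G(\bar v)$.

*Step 2: the distance travelled.* Let $T(x)=1-V/x$. This is an increasing bijection of $[z,1-z]$, with $T(x)\ge x$ and $T^{-1}(x)=V/(1-x)$. Powers of $T$ denote iterates. By Lemma 1(iii),

$$C_k(v)\ge V\quad\Longrightarrow\quad T^{-1}(u_k)\le v\le T(u_k).$$

By concavity, every curve that is active somewhere in $[v_0,\bar v)$ has a positive right derivative at $v_0$. Since $G'(v_0+)\le0$, (5) shows that at least one of the $n-1$ curves does not.

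So if $\bar v>v_0$, the interval $[v_0,\bar v]$ is covered by at most $n-2$ intervals of the form $[x,T^2(x)]$. Order a minimal subcover from left to right. The first interval begins no later than $v_0$, and each other one begins no later than its predecessor ends. Therefore $\bar v\le T^{2n-4}(v_0)$, which also holds if $\bar v=v_0$.

With $x=T^{-1}(v_0)$, concavity of $G$ gives

$$G(\bar v)\ge V\,\frac{1-\bar v}{1-v_0}\ge x\big(1-T^{2n-3}(x)\big). \tag{6}$$

*Step 3: the worst starting point.* On $(z,1-z)$ define $\kappa(x)=(x-z)/(1-z-x)$, and let $\lambda=z/(1-z)<1$. Direct calculation gives

$$\kappa(T(x))=\kappa(x)/\lambda,\qquad\kappa(1-x)=1/\kappa(x),\qquad\kappa(\sqrt V)=\sqrt\lambda.$$

Hence $\kappa(w_n)=c$, where $c=\lambda^{n-3/2}$. In particular, $w_n$ decreases strictly to $z$, and

$$T^{2n-3}(w_n)=1-w_n. \tag{7}$$

If $x$ is $z$ or $1-z$, the right side of (6) is $V\ge w_n^2$. Otherwise let $x'=1-T^{2n-3}(x)$. Then $\kappa(x)\kappa(x')=c^2$, so $s=\kappa(x)+\kappa(x')\ge2c$. Inverting $\kappa$,

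$$xx'=\frac{z^2+z(1-z)s+(1-z)^2c^2}{1+s+c^2}.$$

The derivative in $s$ has the sign of $(1-2z)\big(z-(1-z)c^2\big)$, which is nonnegative since $c^2\le\lambda$. So $xx'$ is smallest at $s=2c$, where $x=x'=w_n$. QED

## Appendix 2: The examples

Let $n\ge3$ and $N=2n-2$. A *ladder* is given by points $0<x_1<\dots<x_N<1$. Draw $X$ uniformly from $[0,1]$. The points with odd indices cut $[0,1]$ into $n$ intervals, and the state is the number of the one that contains $X$. The points with even indices define a *forecast* in the same way. The signal $t$ is a fresh uniform draw from the forecast's interval. Damages are $d=(1,0,\dots,0)$.

Let $P(i,j)$ be the probability of state $i$ and forecast $j$. It is positive exactly when $j\in\{i-1,i\}$. So $P(i,j')P(i',j)=0$ for $i<i'$ and $j<j'$, and (1) holds.

For $i$ odd and $j$ even,

$$C(x_i,x_j)=\min\{x_i,x_j\}\big(1-\max\{x_i,x_j\}\big). \tag{8}$$

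Elsewhere $C$ is obtained by linear interpolation in each variable, with zero boundary values. Put $L_i=x_i(1-x_{i+1})$. The first best is to act on forecast 1 only, and its value is $L_1$. For $v\ge x_2$ we have $G(v)=x_1(1-v)$.

Call $(u,v)$ *stable* if $(f^u,g_v)$ is stable.

**Lemma 2** *In a ladder, let $(u,v)$ be stable, with $0<v<1$. Let $k$ be even, with $2\le k\le N-2$.*

(i) *$v\ge x_2$.*

(ii) *If $v\ge x_k$ and $L_{k-1}<L_k$, then $u\ge\min\{x_{k+1},1-\beta\}$.*

(iii) *If $u\ge x_{k+1}$ and $L_k<L_{k+1}$, then $v\ge x_{k+2}$.*

Proof: $C$ is positive inside the square and zero on its boundary, so $0<u<1$. Thus $C(u,\cdot)$ is strictly increasing on $[0,x_2]$, which gives (i).

For (ii), the concave function $C(\cdot,x_k)$ rises linearly from $L_{k-1}$ at $x_{k-1}$ to $L_k$ at $x_{k+1}$. It is therefore strictly increasing on $[0,x_{k+1}]$. By (8), so is $C(\cdot,x_j)$ for every even $j>k$. The function $C(\cdot,v)$ is a nonzero, nonnegative combination of these functions. So it too is strictly increasing there, and (ii) follows.

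Part (iii) is the same argument with the variables exchanged. QED

The next lemma turns ladders into the environments we need.

**Lemma 3** *Fix $y$ and a ladder with $x_1/x_2>\beta$. Let $0<V<L_1$, $w\ge0$ and $\varepsilon>0$. Suppose that every stable $(u,v)$ has $G(v)\le w$. Then some favorable environment with $n$ states and first-best value $V$ has $W_{cut}\le w+\varepsilon$. If every stable pair $(f,g)$ of the ladder has $W(g)\le w$, we can also obtain $W_{all}\le w+\varepsilon$.*

Proof: For small $\delta>0$, set $d_1=1$ and $d_i=\delta(n-i)$ for $i\ge2$. If $y=1$, leave the forecasts unchanged. If $y<1$, replace forecast $j$ by forecast $k$ with probability $K(j,k)$ proportional to $\delta^{(j-k)^2}$.

All entries and all $2\times2$ minors of $K$ are positive. The $2\times2$ minors of $P$ are nonnegative, and the principal ones are positive. By the Cauchy–Binet formula, all $2\times2$ minors of $PK$ are positive, and so are its entries. In both cases, therefore, (1) and the condition of Proposition 1b hold.

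As $\delta\to0$ we have $p\to x_1$, so eventually only state 1 has $d_i\ge p$. Its probability given forecast 1 tends to $x_1/x_2>\max\{\beta,x_1\}$. Given any other forecast, its probability tends to $0<\beta$ if $y<1$, and equals $0=\beta$ if $y=1$. So for small $\delta$, both the threshold rule and the first best act on forecast 1 only. The environment is favorable, and its first-best value $V_\delta$ tends to $L_1$.

We claim that in this environment a stable pair $(f,g_v)$ with $0<v<1$ has $f=f^u$ for some $u$. If $y<1$, the positive minors make $h$ strictly decreasing, so $f^u$ is the only maximizer with mean $u$. If $y=1$, then $f_i=1$ where $h_i>v$ and $f_i=0$ where $h_i<v$. Here $h$ is nonincreasing, and by the form of $P$, two states can share a value of $h$ only if that value is 0 or 1. So at most one state has $h_i=v$, and the claim follows.

Now suppose that, along a sequence $\delta\to0$, there are equilibria with $W>w+\varepsilon$. By Proposition 1b they give stable pairs. Covariances depend on $g$ only through its $n$ averages over the forecasts, so we may treat $g$ as a point of $[0,1]^n$. The set of tests does not depend on $\delta$. By compactness and continuity, a subsequence converges to a stable pair of the ladder with $W\ge w+\varepsilon$. If the equilibria are cutoff equilibria, the claim shows that the limit has the form $(f^u,g_v)$. In either case the corresponding hypothesis is contradicted.

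Finally, fix a small $\delta$ and multiply all damages by $V/V_\delta<1$. This multiplies $p$ and $W$ by the same factor. It changes neither the rational voter's equilibria nor the threshold rule. QED

The bounds $z^2$ and $w_n^2$ are continuous in $V$. We may therefore build the ladders for a value slightly above $V$ and then apply Lemma 3. Below, $V$, $z$ and $w_n$ refer to that slightly larger value, and $\eta>0$ is small. In each construction $L_1\to V$ as $\eta\to0$.

**Proof of Proposition 5b:** Here $\beta\le z$. Let $x_1=w_n$ and

$$x_{i+1}=1-\frac{V+i\eta}{x_i},\qquad i=1,\dots,N-1.$$

At $\eta=0$ these points increase strictly and lie in $(z,1-z)$. The same is true for small $\eta$, so they lie in $(\beta,1-\beta)$ and $x_1/x_2>\beta$.

The numbers $L_i=V+i\eta$ increase strictly. Applying Lemma 2 for $k=2,4,\dots,N-2$ shows that every stable $(u,v)$ has $v=0$ or $v\ge x_N$. Thus $G(v)\le x_1(1-x_N)$, which tends to $w_n^2$ by (7). QED

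**Proof of Proposition 4a for $y>0$:** If the given value has $z\ge\beta$, use Proposition 5b with $n$ large. So assume $z<\beta<1/2$.

Put $M=z(1-\beta)$ and $R(x)=1-M/x$. The map $R^{-1}(x)=M/(1-x)$ is increasing and sends $\beta$ to $z$. On $[z,1/2]$ it lowers every point by at least $V-M>0$. Hence there is a first $m\ge1$ with $\xi=R^{-m}(1/2)\le\beta$, and $\xi>z$. Since $R(1-x)=1-R^{-1}(x)$, the increasing sequence $\xi,R(\xi),\dots,R^{2m}(\xi)$ is symmetric about $1/2$.

Let $N=2m+4$, and define

$$x_1=z-2\sqrt\eta,\qquad x_2=z-\sqrt\eta,\qquad x_3=\xi,\qquad x_N=1-z,$$

$$x_{i+1}=1-\frac{M-(N-i)\eta}{x_i},\qquad i=3,\dots,N-2.$$

The points $x_3,\dots,x_{N-1}$ converge to the symmetric sequence as $\eta\to0$, and lie weakly above it. So for small $\eta$ we have a ladder with $x_1/x_2>\beta$,

$$x_3\le\beta<x_4,\qquad x_{N-2}<1-\beta\le x_{N-1},$$

and

$$x_2(1-\beta)<L_3<\dots<L_{N-2}<M.$$

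Let $(u,v)$ be stable, with $0<v<1$. If $u\le x_5$, then $u\in[\beta,x_5]\subseteq[x_3,x_5]$, and

$$C(u,x_4)\ge L_3>x_2(1-\beta)\ge x_2(1-u)=C(u,x_2).$$

If $u>x_5$, then $C(u,x_4)=x_4(1-u)>C(u,x_2)$. Since $C(u,\cdot)$ is concave, and linear on $[x_2,x_4]$, in both cases $v\ge x_4$.

Applying Lemma 2 for even $k$ from 4 to $N-4$ gives $v\ge x_{N-2}$. Lemma 2(ii) with $k=N-2$ then gives $u=1-\beta$. Now

$$C(u,x_N)=(1-\beta)z=M>L_{N-2}\ge C(u,x_{N-2}),$$

so $v\ge x_N$. Hence $G(v)\le x_1z\le z^2$. QED

**Proof of Proposition 4b, and of 4a for $y=0$:** Now $\beta=1/2$, so every test has mean $1/2$. Take $n=3$ and

$$(x_1,x_2,x_3,x_4)=(z-2\eta,\ z-\eta,\ \tfrac12,\ 1-z).$$

Since $C(\frac12,x_2)=x_2/2<z/2=C(\frac12,x_4)$, every stable $(u,v)$ has $v=x_4$. Thus $G(v)=x_1z\le z^2$, which proves the claim about $W_{cut}$.

For the claim about $W_{all}$, the slightly larger value has $z>1/4$. We classify the stable pairs $(f,g)$ with $W(g)\ne0$. Let $\theta=(x_2-x_1)/\mu_2$. We use only the following facts, which hold for small $\eta$:

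$$\mu_1>\mu_2,\qquad \mu_1+\mu_2=\tfrac12,\qquad x_2<z,\qquad 0<\theta<2z<1.$$

Let $\gamma_j$ be the average of $g$ over forecast $j$. Then

$$h_1=\gamma_1,\qquad h_2=\theta\gamma_1+(1-\theta)\gamma_2,\qquad h_3=(1-2z)\gamma_2+2z\gamma_3.$$

Put $b_i=2f_i-1$. A test is a free choice of $b_1,b_2\in[-1,1]$, with $b_3=-2(\mu_1b_1+\mu_2b_2)$. We have

$$2\operatorname{Cov}(f,g)=\mu_1b_1(h_1-h_3)+\mu_2b_2(h_2-h_3)=e_1\gamma_1+e_2\gamma_2+e_3\gamma_3,$$

where $e_1=\mu_1b_1+\theta\mu_2b_2$, $e_3=zb_3$ and $e_2=-e_1-e_3$.

Since $W(g)\ne0$, $h$ is not constant. So the covariance is positive and $b\ne0$. Replacing $(f,g)$ by $(1-f,1-g)$ preserves stability and changes the signs of $b$ and $W$. Up to this replacement there are two cases.

*Case 1: $b_3=0$ and $b_1>0$.* Then $e_1=(1-\theta)\mu_1b_1>0>e_2$, so $\gamma_1=1$ and $\gamma_2=0$. Thus $h_1=1>h_3$, which forces $b_1=1$. But then $|b_2|=\mu_1/\mu_2>1$, a contradiction.

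*Case 2: $b_3<0$.* Then $\gamma_3=0$. Since $g\ne0$, we get $h_2-h_3=\theta\gamma_1+(2z-\theta)\gamma_2>0$, so $b_2=1$. Hence

$$e_2=-(1-2z)\mu_1b_1+(2z-\theta)\mu_2\ge z-x_2>0,$$

and $\gamma_2=1$. If $\gamma_1<1-2z=h_3$, then $b_1=-1$ and $b_3=2(\mu_1-\mu_2)>0$, a contradiction.

So either $g$ or $1-g$ has averages $(\gamma_1,1,0)$ with $1-2z\le\gamma_1\le1$. For such a strategy,

$$W=x_1\big[z-(1-x_2)(1-\gamma_1)\big]\in[-x_1z,\ x_1z].$$

Every stable pair therefore has $W\le z^2$, and Lemma 3 completes the proof. QED

The table in section 5 has the joint distribution of the ladder $(0.26,\,0.27,\,0.5,\,0.72)$. It satisfies the condition of Proposition 1b and the facts used above, with $0.28$ in place of $z$. Stability does not depend on damages, so the same classification applies. With the damages in the table, the best of these strategies is $(1,1,0)$, which gives $W=0.28\times0.2624<0.074$.
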